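# The Exact Approximation Ratio of the Greedy Method under a Matroid Constraint with Bounded Elemental Curvature

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a monotone non-decreasing set function $f$, with $f(\emptyset)=0$ and elemental curvature at most $\alpha>0$, over a matroid of rank $K\ge2$. Wang, Moran, Wang and Pan proved that the greedy algorithm has ratio at least $\frac1{1+\mu}$, where $\mu=\alpha$ for $\alpha\le1$ and $\mu=\alpha^K[K]/K$ for $\alpha>1$; here $[m]=1+\alpha+\dots+\alpha^{m-1}$. We determine the worst-case ratio exactly. It is $1-\alpha^KQ$ for $\alpha\le1$ and $Q$ for $\alpha\ge1$, where
$$Q=\frac{1+2\alpha+\dots+(K-1)\alpha^{K-2}}{[K][K-1]}.$$
This is strictly larger than the earlier bound whenever $\alpha\ne1$, and the worst case occurs on a partition matroid. We also give a randomized algorithm with polynomially many oracle calls whose expected ratio is at least $(1-O(1/\ln K))(1-e^{-K/[K]})$ on every matroid. As $K\to\infty$, no algorithm with a fixed polynomial number of value queries improves on this by an additive constant.

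**Keywords** monotone set function · elemental curvature · matroid · greedy algorithm

**Mathematics Subject Classification (2020)** 90C27 · 68W25 · 05B35

## 1 Introduction

### 1.1 Background

Let $X$ be a set of $n$ elements, $\mathcal M=(X,\mathcal I)$ a matroid of rank $K$, and $f:2^X\to\mathbb R_+$ a monotone non-decreasing function with $f(\emptyset)=0$. This paper concerns the problem
$$OPT=\max_{S\in\mathcal I}f(S),\tag{1}$$
where $f$ is given by a value oracle and $\mathcal I$ by an independence oracle. The *greedy algorithm* builds a base one element at a time, always taking a feasible element of largest marginal value.

For submodular $f$, the greedy ratio is at least $1-\frac1e$ on a uniform matroid (Nemhauser et al. 1978) and at least $\frac12$ on a general matroid (Fisher et al. 1978). Conforti and Cornuéjols (1984) refined both results using the total curvature. Calinescu et al. (2011) reached $1-\frac1e$ on every matroid with the continuous greedy algorithm, and no better constant is possible with polynomially many value queries (Nemhauser and Wolsey 1978).

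Wang et al. (2016) treated submodular and non-submodular functions together through the *elemental curvature* $\alpha$. This is the largest factor by which inserting one element can multiply the marginal value of another. With $[m]=1+\alpha+\dots+\alpha^{m-1}$, their main theorem gives the greedy ratio
$$\frac1{1+\mu},\qquad \mu=\begin{cases}\alpha,&\alpha\le1,\\ \alpha^K[K]/K,&\alpha>1,\end{cases}\tag{2}$$
on a general matroid. On a uniform matroid they obtained $1-(1-1/[K])^K$. Versions of this parameter have also been used for string functions (Zhang et al. 2013) and subspace selection (Zhang et al. 2015). Liu et al. (2019) survey curvature bounds.

Much of the later work on non-submodular functions uses the *submodularity ratio* $\sigma$. It requires the individual marginal values of the elements of a set to sum to at least $\sigma$ times their joint marginal value. Gatmiry and Gomez-Rodriguez (2018) gave a rank-dependent greedy bound in terms of $\sigma$, and Ward and Feldman (2026) ruled out a constant one for $\sigma<1$. Zhang et al. (2026) showed that the greedy ratio has order $\max\{\sigma/K,\ \sigma^2/(1+\sqrt{\sigma(1-\sigma)K})\}$. With a randomized exchange algorithm, Fu et al. (2026) approach the ratio $1-(\sigma/(2-\sigma))^{\sigma^2/(2-2\sigma)}$, which is below $1-e^{-\sigma}$ for $\sigma<1$.

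A stronger assumption is that no marginal value grows by more than a factor $1/\delta$, however many elements are inserted. The greedy ratio is then at least $\delta/(1+\delta)$ (Gatmiry and Gomez-Rodriguez 2018), and $1-e^{-\delta}-\varepsilon$ is achievable by other algorithms (Lu et al. 2022; Fu et al. 2026).

These results can be compared with (2) when $\alpha\ge1$. On pairs of sets that differ in at most $K$ elements, the elemental curvature guarantees $\sigma=K/[K]$ and $\delta=\alpha^{-K}$. The proof of the bound $\delta/(1+\delta)$ uses only such pairs, so it already improves (2) to $1/(1+\alpha^K)$ for $\alpha>1$. To our knowledge, the exact greedy ratio in terms of $\alpha$ and $K$ has not been determined.

### 1.2 Main Contributions

For $\alpha>0$ and $K\ge2$ put
$$P=\sum_{j=1}^{K-1}j\alpha^{j-1},\qquad D=[K][K-1],\qquad \gamma=\frac K{[K]},$$
and
$$R(\alpha,K)=\begin{cases}1-\alpha^KP/D,&\alpha\le1,\\ P/D,&\alpha\ge1.\end{cases}\tag{3}$$
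Both expressions equal $\frac12$ at $\alpha=1$.

Our main result is that $R(\alpha,K)$ is exactly the worst-case greedy ratio over matroids of rank $K$ and functions of elemental curvature at most $\alpha$ (Theorems 1 and 2). For every $\alpha\ne1$ it exceeds both (2) and $1/(1+\alpha^K)$. For fixed $\alpha>1$ and large $K$, it exceeds them by factors of order $\alpha^K$ and $K$ respectively.

We then turn to arbitrary algorithms. A combination of the discrete and continuous greedy methods achieves $(1-O(1/\ln K))(1-e^{-\gamma})$ in expectation on every matroid, uniformly in $\alpha$ (Theorem 3). For any fixed polynomial query budget, this is optimal up to an additive term that vanishes as $K\to\infty$ (Theorem 4 and Corollary 2).

### 1.3 Preliminaries

**Notation.** We write $S+x=S\cup\{x\}$, $S-x=S\setminus\{x\}$, $f_T(S)=f(S\cup T)-f(S)$ and $f_x=f_{\{x\}}$. With $[0]=0$, we often use
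$$[a+b]=[a]+\alpha^a[b],\qquad (1-\alpha)[m]=1-\alpha^m.$$

**Elemental curvature.** Let $\mathcal F_\alpha$ be the class of monotone non-decreasing functions with $f(\emptyset)=0$ such that
$$f_i(S+j)\le\alpha f_i(S)\qquad\text{for all }S\text{ and all distinct }i,j\notin S.\tag{4}$$
These are the functions of elemental curvature at most $\alpha$. The class is closed under non-negative linear combinations.

**Matroids.** A base is a maximal independent set, and every base has $K$ elements. We assume $K\ge2$, since the greedy algorithm is optimal for $K=1$. By a theorem of Brualdi (1969), any two bases $G,O$ admit a bijection $\pi:G\to O$ that fixes each element of $G\cap O$ and makes $G-g+\pi(g)$ a base for every $g\in G$.

**Multilinear extension.** For $y\in[0,1]^X$, let $Y$ contain each $i$ independently with probability $y_i$. The multilinear extension of a set function $h$ is $H(y)=\mathbb E\,h(Y)$. It satisfies $\partial_iH(y)=\mathbb E\,h_i(Y-i)$.

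**Swap rounding.** Given $y$ as a convex combination of bases, swap rounding returns a random base $B$ in polynomial time, using only the matroid. For every monotone submodular $\varphi$ with marginal values in $[0,1]$, it satisfies $\mathbb E\,\varphi(B)\ge\mathbb E\,\varphi(Y)$ (Chekuri et al. 2009, Theorem 1.4).

## 2 The Bound $R(\alpha,K)$

**Lemma 1** *Let $f\in\mathcal F_\alpha$ and $S,T\subseteq X$.*

*(a) For every $x\in X$, $f_x(S\cup T)\le\alpha^{|T\setminus S|}f_x(S)$.*

*(b) For every $x\notin S$, $f_T(S+x)\le\alpha f_T(S)$.*

*(c) For every $x\notin S$, $f_x(S)\ge(1-\alpha)f_T(S)$.*

*Proof* In (a), the left side is zero if $x\in S\cup T$. Otherwise apply (4) once for each element of $T\setminus S$.

For (b), let $T'=T\setminus(S+x)$. Expand $f_{T'}(S+x)$ as a telescoping sum and apply (4) to each term. This gives $f_T(S+x)=f_{T'}(S+x)\le\alpha f_{T'}(S)\le\alpha f_T(S)$.

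Part (c) follows from (b) and $f_T(S)\le f_x(S)+f_T(S+x)$. ∎

The greedy algorithm sets $G_0=\emptyset$. For $t=1,\dots,K$ it chooses $g_t$ to maximize $f_x(G_{t-1})$ over all $x\notin G_{t-1}$ with $G_{t-1}+x\in\mathcal I$, and sets $G_t=G_{t-1}+g_t$. Ties are broken arbitrarily. Write $G=G_K$ and $\rho_t=f_{g_t}(G_{t-1})$.

Let $O$ be an optimal base. Using Brualdi's bijection, put $o_i=\pi(g_i)$ and $O_t=\{o_1,\dots,o_t\}$. Then $o_i\in G$ only if $o_i=g_i$. For $i>t$, the element $o_i$ lies outside $G_t$ and $G_t+o_i\in\mathcal I$. Hence
$$f_{o_i}(G_t)\le\rho_{t+1}\qquad(0\le t<i\le K).\tag{5}$$

Following Nemhauser et al. (1978) and Conforti and Cornuéjols (1984), we derive one linear inequality for each step. Like Zhang et al. (2026), we treat $O_t$ and $O\setminus O_t$ separately. What makes the inequalities sharp is the order in which the elements of $G_t\cup O$ are inserted, and this order is different on the two sides of $\alpha=1$.

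**Lemma 2** *Let $f\in\mathcal F_\alpha$. For $0\le t\le K-1$,*
$$OPT\le\sum_{i=1}^{t+1}c_{t,i}\,\rho_i,\tag{6}$$
*where*
$$\begin{array}{lll}
c_{t,i}=(1+\alpha)\alpha^{i-1}\ \ (i\le t),&\quad c_{t,t+1}=\alpha^t[K-t],&\quad\text{if }\alpha\ge1;\\[2pt]
c_{t,i}=1+\alpha^{K+t-2i+1}\ \ (i\le t),&\quad c_{t,t+1}=[K-t],&\quad\text{if }\alpha\le1.
\end{array}$$

*Proof* By monotonicity, it suffices to bound $f(G_t\cup O)$.

Suppose $\alpha\ge1$. Insert the elements in the order
$$g_1,o_1,\ g_2,o_2,\ \dots,\ g_t,o_t,\ o_{t+1},\dots,o_K,$$
where a repeated element contributes zero. Lemma 1(a) and (5) give
$$f_{g_i}(G_{i-1}\cup O_{i-1})\le\alpha^{i-1}\rho_i,\qquad f_{o_i}(G_i\cup O_{i-1})\le\alpha^i\rho_i\qquad(i\le t),$$
and $f_{o_i}(G_t\cup O_{i-1})\le\alpha^{i-1}\rho_{t+1}$ for $i>t$. The sum of these bounds is (6).

Suppose $\alpha\le1$. Put $E_i=f_{O_i}(G_i)$, so that $E_0=0$. We claim that
$$E_i\le\alpha\rho_i+\alpha^2E_{i-1}.\tag{7}$$
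If $o_i\ne g_i$, write $E_i=f_{o_i}(G_i)+f_{O_{i-1}}(G_i+o_i)$. The first term is at most $\alpha\rho_i$ by (4) and (5). The second is at most $\alpha^2E_{i-1}$ by two applications of Lemma 1(b). If $o_i=g_i$, then parts (b) and (c) of Lemma 1 give
$$E_i\le\alpha E_{i-1}=\alpha(1-\alpha)E_{i-1}+\alpha^2E_{i-1}\le\alpha\rho_i+\alpha^2E_{i-1}.$$
This proves (7), and so $E_t\le\sum_{i\le t}\alpha^{2(t-i)+1}\rho_i$.

Now start from $G_t$, insert the $K-t$ new elements $o_{t+1},\dots,o_K$, and insert $O_t$ last. By Lemma 1 and (5),
$$f(G_t\cup O)\le\sum_{i\le t}\rho_i+[K-t]\rho_{t+1}+\alpha^{K-t}E_t.$$
Substituting the bound on $E_t$ gives (6). ∎

The next lemma solves (6) with equality.

**Lemma 3** *For $1\le i\le K$ define*
$$\rho_i^*=\begin{cases}\alpha^{i-1}[K-i],&\alpha\ge1,\\ \alpha^{i-1}\big([K-1]-(i-1)\alpha^{K-1}\big),&\alpha\le1.\end{cases}$$
*Then $\sum_{i=1}^{t+1}c_{t,i}\rho_i^*=D$ for $0\le t\le K-2$, and $\sum_{i=1}^K\rho_i^*=R(\alpha,K)\,D$. Moreover, $\sum_{i=1}^{K-1}\rho_i^*$ equals $P$ if $\alpha\ge1$, and $D-\alpha^{K-1}P$ if $\alpha\le1$.*

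*Proof* Suppose $\alpha\ge1$, and let $D_i=\alpha^{2i}[K-i][K-i-1]$. Then $D_0=D$ and $c_{t,t+1}\rho^*_{t+1}=D_t$. For $i\le t$,
$$D_{i-1}-D_i=\alpha^{2i-2}[K-i]\big([K-i+1]-\alpha^2[K-i-1]\big)=(1+\alpha)\alpha^{2i-2}[K-i]=c_{t,i}\rho^*_i.$$
The first sum therefore telescopes to $D$. Also $\rho^*_K=0$ and $\rho_i^*=\alpha^{i-1}+\dots+\alpha^{K-2}$ for $i<K$, so the other two sums equal $P$.

Suppose $\alpha\le1$. With $j=i-1$, the first sum is
$$\sum_{j=0}^{t-1}\big(\alpha^j+\alpha^{K+t-1-j}\big)\big([K-1]-j\alpha^{K-1}\big)+\alpha^t[K-t]\big([K-1]-t\alpha^{K-1}\big).$$
This equals $[K-1]\big([K]+\alpha^K[t]\big)-\alpha^{K-1}W$, where
$$W=\sum_{j=0}^{t-1}j\alpha^j+t\alpha^t[K-t]+\sum_{j=0}^{t-1}j\alpha^{K+t-1-j}.$$
For $0\le m\le K+t-1$, the coefficient of $\alpha^m$ in $W$ is $\min\{m,\,t,\,K+t-1-m\}$. These are the coefficients of $\alpha[K-1][t]$. Hence $W=\alpha[K-1][t]$, and the first sum is $D$.

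Direct summation gives $\sum_{i=1}^K\rho_i^*=D-\alpha^KP$. Since $(1-\alpha)P=[K-1]-(K-1)\alpha^{K-1}$, we have $\rho_K^*=\alpha^{K-1}(1-\alpha)P$. The last assertion follows. ∎

**Theorem 1** *Let $\alpha>0$, let $f\in\mathcal F_\alpha$, and let $\mathcal M$ be a matroid of rank $K\ge2$. Every greedy solution $G$ satisfies $f(G)\ge R(\alpha,K)\,OPT$.*

*Proof* We may assume $OPT>0$ and scale $f$ so that $OPT=D$. For $0\le t\le K-2$ we have $[K-t]\ge1+\alpha$. Thus, in both cases of Lemma 2,
$$0<c_{t,1}\le c_{t,2}\le\dots\le c_{t,t+1}.\tag{8}$$
Put $\Delta_t=\sum_{i\le t}(\rho_i-\rho_i^*)$. Lemmas 2 and 3 and summation by parts give
$$0\le\sum_{i=1}^{t+1}c_{t,i}(\rho_i-\rho^*_i)=c_{t,t+1}\Delta_{t+1}-\sum_{i=1}^t(c_{t,i+1}-c_{t,i})\Delta_i\qquad(0\le t\le K-2).$$
By (8) and induction on $t$, all of $\Delta_1,\dots,\Delta_{K-1}$ are non-negative.

If $\alpha\ge1$, it follows that $f(G)\ge f(G_{K-1})\ge P$.

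If $\alpha\le1$, it follows that $D-f(G_{K-1})\le\alpha^{K-1}P$. Lemma 1(c) with $T=O$ gives $\rho_K\ge(1-\alpha)(D-f(G_{K-1}))$. Therefore
$$D-f(G)\le\alpha\big(D-f(G_{K-1})\big)\le\alpha^KP.$$
In both cases $f(G)\ge R(\alpha,K)\,D$. ∎

**Theorem 2** *For every $\alpha>0$ and $K\ge2$, there are a partition matroid of rank $K$ on $2K$ elements, a function of elemental curvature exactly $\alpha$, and a greedy solution $G$ with $f(G)=R(\alpha,K)\,OPT>0$.*

*Proof* Take disjoint sets $G=\{g_1,\dots,g_K\}$ and $O=\{o_1,\dots,o_K\}$, with prefixes $G_t$ and $O_t$. A set is independent if it contains at most one element of each pair $\{g_i,o_i\}$. The value $f(S)$ will depend only on
$$t=|S\cap G|\qquad\text{and}\qquad B=S\cap O.$$
We construct $f\in\mathcal F_\alpha$ such that
$$f(B)=[K-1]\,[\,|B|\,]\ \ (B\subseteq O),\qquad f_{g_i}(G_t)=f_{o_i}(G_t)=\rho^*_{t+1}\ \ (i>t).\tag{9}$$
This is enough. By (9), the greedy algorithm may choose $g_1,\dots,g_K$, and then $f(G)=R(\alpha,K)D$ by Lemma 3. We have $OPT\ge f(O)=D$, while Theorem 1 gives $OPT\le D$. Finally, $f_{o_2}(\{o_1\})=\alpha f_{o_2}(\emptyset)>0$, so the elemental curvature is exactly $\alpha$.

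*Case $\alpha\ge1$.* Let $s_j=|\{o_{j+1},\dots,o_K\}\setminus B|$ and define
$$f(S)=[K-1]\,[\,|B|\,]+\alpha^{|B|}\sum_{j=1}^t\alpha^{j-1}[s_j].$$
An element of $G\setminus S$ has marginal value
$$\alpha^{t+|B|}[s_{t+1}].\tag{10}$$
This is non-negative. It satisfies (4) because $s_{t+1}$ does not increase when $t$ or $B$ grows.

Inserting $o_i\notin B$ lowers $s_j$ by one exactly when $j<i$. Using $\alpha[s-1]-[s]=-1$ and $\alpha[s]-[s]=\alpha^s-1$, we obtain
$$f_{o_i}(S)=\alpha^{|B|}A_t,\qquad A_t=[K-1]-[t]+\sum_{j=i}^t\alpha^{j-1+s_j}.\tag{11}$$
For $t\le K-1$ we have $A_t\ge\alpha^t[K-1-t]\ge0$, and $A_K=A_{K-1}$ because $s_K=0$. Enlarging $B$ does not increase $A_t$, so (4) holds when an element of $O$ is inserted. It also holds when an element of $G$ is inserted, because for $t\le K-1$,
$$A_{t+1}-A_t\le\alpha^t(\alpha^{s_{t+1}}-1)\le\alpha^t(\alpha^{K-1-t}-1)=(\alpha-1)\alpha^t[K-1-t]\le(\alpha-1)A_t.$$
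Thus $f\in\mathcal F_\alpha$. Taking $t=0$ in the definition, and $B=\emptyset$ in (10) and (11), gives (9).

*Case $\alpha\le1$.* Let $r_j=|O_j\setminus B|$, $b_j=|B\setminus O_j|$ and $r=r_K$. Then
$$K-j+r_j=r+b_j.\tag{12}$$
Define $f(S)=D-\alpha^{t+|B|}w_t$, where
$$w_t=\sum_{j=1}^t\alpha^{K-1-j}[r_j]+[K-1-t][r]\quad(t\le K-1),\qquad w_K=w_{K-1}.$$
For $t=0$ this gives $f(B)=[K-1]\,[\,|B|\,]$, and in particular $f(\emptyset)=0$. To prove $f\in\mathcal F_\alpha$, we show that every marginal value, divided by $\alpha^{t+|B|}$, is non-negative and does not increase when $t$ or $B$ grows.

For $o_i\notin B$, the identities $[m]-\alpha[m-1]=1$ and $(1-\alpha)[m]=1-\alpha^m$ show that this quotient is
$$[K-1]-\sum_{j=1}^{\min\{t,\,i-1\}}\alpha^{K-1-j+r_j}.\tag{13}$$
It has the required properties, since $\alpha\le1$ and $\sum_{j=1}^{K-1}\alpha^{K-1-j}=[K-1]$.

For an element of $G\setminus S$ we have $t\le K-1$, and the quotient is $C_t=(1-\alpha)w_t+\alpha(w_t-w_{t+1})$. Using (12),
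$$\begin{aligned}(1-\alpha)w_t&=[K-1]-\sum_{j=1}^t\alpha^{K-1-j+r_j}-\alpha^r[K-1-t],\\ \alpha(w_t-w_{t+1})&=\alpha^{K-1-t}\big([r]-[r_{t+1}]\big)=\alpha^r\big([K-1-t]-[b_{t+1}]\big).\end{aligned}$$
Both quantities are non-negative, since $w_t\ge0$ and $r\ge r_{t+1}$. Their sum is
$$C_t=[K-1]-\sum_{j=1}^t\alpha^{K-1-j+r_j}-\alpha^r[b_{t+1}].\tag{14}$$
When $B$ grows, no $r_j$ increases and $b_{t+1}$ does not decrease, so $C_t$ does not increase. For $t\le K-2$, (12) gives
$$C_t-C_{t+1}=\alpha^r\big(\alpha^{b_{t+1}-1}-[b_{t+1}]+[b_{t+2}]\big)\ge0,$$
because $b_{t+2}\in\{b_{t+1},\,b_{t+1}-1\}$. Thus $f\in\mathcal F_\alpha$. For $B=\emptyset$ and $i>t$, both (13) and (14) equal $[K-1]-t\alpha^{K-1}$, which completes (9). ∎

**Corollary 1** *Let $K\ge2$ and let $\mu$ be as in (2). If $\alpha\ne1$, then*
$$R(\alpha,K)>\frac1{1+\alpha^K}>\frac1{1+\mu}.$$
*If $\alpha>1$, then also*
$$\gamma\Big(1-\frac1K-\frac1{K\ln\alpha}\Big)\le R(\alpha,K)\le\gamma.\tag{15}$$

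*Proof* Let $\bar P=\sum_{j=1}^{K-1}(K-j)\alpha^{j-1}$. Expanding the product gives $D=P+\alpha^{K-1}\bar P$, so
$$(1+\alpha^K)P-D=\alpha^{K-1}\big((\alpha-1)P+P-\bar P\big).$$
Pairing the indices $j$ and $K-j$ shows that $P-\bar P$ is zero or has the sign of $\alpha-1$. Hence $P/D-1/(1+\alpha^K)$ has the sign of $\alpha-1$. By (3), this proves the first inequality. The second holds because $\mu>\alpha^K$.

Since $P+\bar P=K[K-1]$, for $\alpha>1$ we have $R(\alpha,K)/\gamma=1-\bar P/(K[K-1])$. Moreover, $[m]\le\alpha^{m-K+1}[K-1]$ for $m\le K-1$, so
$$\frac{\bar P}{[K-1]}=\sum_{m=1}^{K-1}\frac{[m]}{[K-1]}\le\frac\alpha{\alpha-1}\le1+\frac1{\ln\alpha}.$$
This gives (15). ∎

**Remark 1**

1. For fixed $\alpha>1$ and $K\to\infty$, (15) gives $R(\alpha,K)\sim(\alpha-1)K\alpha^{-K}$, whereas (2) is asymptotic to $(\alpha-1)K\alpha^{-2K}$. For fixed $\alpha<1$, the exact ratio tends to $1$ exponentially fast, whereas (2) stays at $1/(1+\alpha)$.
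2. No tie-breaking rule improves Theorem 1. Choose $0<p_{g_1}<\dots<p_{g_K}<p_{o_1}=\dots=p_{o_K}<\min\{\alpha,1\}$, and add $\varepsilon(1-\prod_{x\in S}p_x)$ to the function of Theorem 2. The sum lies in $\mathcal F_\alpha$, and $g_1,\dots,g_K$ is now the only greedy run. Its ratio tends to $R(\alpha,K)$ as $\varepsilon\to0$.

## 3 The Bound $1-e^{-K/[K]}$

We now use the continuous greedy method of Calinescu et al. (2011). For $\alpha>1$ the objective need not be submodular, so the guarantee of swap rounding does not apply to it directly. We will apply that guarantee to an exponentially reweighted function.

**Lemma 4** *If $f\in\mathcal F_\alpha$ and $\tau>0$, then $\min\{f,\tau\}\in\mathcal F_\alpha$.*

*Proof* Put $u=\max\{\tau-f,0\}$. The marginal value of $i$ at $S$ for the truncated function is $\min\{f_i(S),u(S)\}$. If $f_i(S)\le u(S)$, then (4) is inherited from $f$. Otherwise it suffices to show $u(S+j)\le\alpha u(S)$. For $\alpha\ge1$ this follows from monotonicity. For $\alpha<1$ it follows from Lemma 1(c), which gives $f_j(S)\ge(1-\alpha)f_i(S)\ge(1-\alpha)u(S)$. ∎

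**Lemma 5** *Let $h\in\mathcal F_\alpha$ take values in $[0,1]$, and let $h(O)=1$ for a set $O$ of size $K$. For every $S\subseteq X$,*
$$\sum_{o\in O}h_o(S-o)\ge\gamma\,(1-h(S)).$$

*Proof* Let $r=|O\setminus S|$. If $r=0$, then $h(S)=1$ and there is nothing to prove. Otherwise insert $O\setminus S$ into $S$ in each of $r$ cyclically shifted orders, apply Lemma 1(a), and average. As in Lemma 1 of Wang et al. (2016), this gives
$$\sum_{o\in O\setminus S}h_o(S)\ge\frac r{[r]}\,(1-h(S)).$$
If $\alpha\ge1$, then $r/[r]\ge\gamma$ and we are done.

If $\alpha<1$, Lemma 1(c) gives $h_o(S-o)\ge(1-\alpha)(1-h(S))$ for each of the $K-r$ elements $o\in O\cap S$. The quantity
$$\frac m{[m]}-m(1-\alpha)=\frac m{\alpha^{-1}+\dots+\alpha^{-m}}$$
decreases in $m$. Hence $r/[r]+(K-r)(1-\alpha)\ge\gamma$. ∎

**Theorem 3** *There are an absolute constant $C$ and a randomized algorithm, making a number of oracle calls polynomial in $n$, with the following property. For every $\alpha>0$, every $f\in\mathcal F_\alpha$ and every matroid of rank $K\ge2$, it returns a base of expected value at least*
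$$\Big(1-\frac C{\ln K}\Big)\big(1-e^{-\gamma}\big)\,OPT.$$
*The algorithm does not need to know $\alpha$, and its output always has value at least $R(\alpha,K)\,OPT$.*

*Proof* Compute a greedy solution $G$. If $f(G)=0$, then $OPT=0$ by Theorem 1, and we return $G$. Otherwise carry out the following for each value $\tau=(1+1/K)^\ell f(G)$, $\ell=0,1,\dots$, with $\tau\le K^2f(G)$.

1. Let $h=\min\{f,\tau\}/\tau$, with multilinear extension $H$. Set $y=0$ and $L=K^3$.
2. Repeat $L$ times: estimate every $\partial_iH(y)$ by sampling, find a base $B'$ of maximum estimated weight, and replace $y$ by $y+\mathbf 1_{B'}/L$.
3. Apply swap rounding to $y$, obtaining a base $B$.

Return the best of these bases and $G$. By Hoeffding's inequality, $O(K^4\ln n)$ samples per estimate make all estimates for a given $\tau$ accurate to within $K^{-2}$, with probability at least $1-1/K$. There are $O(K\ln K)$ values of $\tau$, so the number of oracle calls is polynomial.

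Put $\lambda=\max\{\alpha,1\}$ and $\kappa=K\ln\lambda$. If $\kappa>\frac14\ln K$, then $G$ already has the required value, by Theorem 1, (15) and $\gamma\ge1-e^{-\gamma}$. Assume from now on that $\kappa\le\frac14\ln K$, so that $[K]\le K^{5/4}$.

Inequality (6) with $t=0$ gives $OPT\le[K]\rho_1\le K^2f(G)$. Hence one of the values tried satisfies $OPT/(1+1/K)\le\tau\le OPT$. Fix this $\tau$. Then $h(O)=1$, and $h\in\mathcal F_\alpha$ by Lemma 4.

*The fractional solution.* If the estimates are accurate, Lemma 5 shows that in each iteration
$$\sum_{i\in B'}\partial_iH(y)\ge\sum_{o\in O}\partial_oH(y)-\frac2K\ge\gamma(1-H(y))-\frac2K.$$
The second derivatives of $H$ lie in $[-1,1]$, so the Taylor remainder for one iteration is at most $K^2/(2L^2)=1/(2KL)$. Thus
$$1-H(y+\mathbf 1_{B'}/L)\le\Big(1-\frac\gamma L\Big)(1-H(y))+\frac3{KL}.$$
Here $\gamma\le K\le L$. Iterating, and allowing for inaccurate estimates, the final $y$ satisfies
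$$\mathbb E\,(1-H(y))\le e^{-\gamma}+\frac4K.\tag{16}$$

*The rounding.* Condition on the final $y$. Put $u=1-h$ and $\varphi(S)=1-\lambda^{-|S|}u(S)$, so that $\varphi$ takes values in $[0,1]$. For $i\notin S$,
$$\varphi_i(S)=\lambda^{-|S|-1}\big((\lambda-1)u(S)+h_i(S)\big).$$
This is non-negative. It does not increase with $S$, because $u$ is non-increasing and $h_i(S+j)\le\lambda h_i(S)$. So $\varphi$ is monotone and submodular, and swap rounding gives $\mathbb E\,\varphi(B)\ge\mathbb E\,\varphi(Y)$. Since $|B|=K$, with $Z=\lambda^{K-|Y|}$ this yields
$$\mathbb E\,u(B)\le\mathbb E\,(Z\,u(Y))\le1-H(y)+\mathbb E\,|Z-1|.\tag{17}$$
As $\mathbb E|Y|=K$, Jensen's inequality gives $\mathbb EZ\ge1$. By independence,
$$\mathbb EZ^2=e^{2\kappa}\prod_i\big(1-y_i(1-e^{-2\kappa/K})\big)\le\exp\big(2\kappa-K(1-e^{-2\kappa/K})\big)\le e^{2\kappa^2/K}.$$
Since $2\kappa^2/K\le1$, it follows that $\mathbb E|Z-1|\le(\mathbb EZ^2-1)^{1/2}\le2\kappa/\sqrt K$.

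Combining this with (16) and (17),
$$\mathbb Ef(B)\ge\tau\Big(1-e^{-\gamma}-\frac4K-\frac{\ln K}{2\sqrt K}\Big).$$
Finally, $\gamma\ge K^{-1/4}$, so $1-e^{-\gamma}\ge\frac12K^{-1/4}$. The relative loss against $(1-e^{-\gamma})OPT$ is therefore $O(K^{-1/4}\ln K)$, which is $O(1/\ln K)$. ∎

For the converse we adapt the hidden-set argument of Nemhauser and Wolsey (1978) to $\mathcal F_\alpha$.

**Theorem 4** *Fix $\alpha>0$ and integers $q\ge0$ and $K\ge q+2$. Consider a randomized algorithm that makes $o(n^{q+2})$ value queries on the uniform matroid of rank $K$ with $n$ elements. As $n\to\infty$, its worst-case expected ratio over $\mathcal F_\alpha$ is at most*
$$1-\Big(1-\frac1{[K-q]}\Big)^K+o(1).$$

*Proof* Put $N=K-q$ and $\theta=1-1/[N]=\alpha[N-1]/[N]$, so that $0<\theta<\min\{\alpha,1\}$. Define
$$\psi(b)=\theta^b\quad(0\le b\le q),\qquad \psi(q+k)=\theta^q\big(1-[k]/[N]\big)\quad(0\le k\le N).$$
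For $k<N$ we have $\psi(q+k+1)/\psi(q+k)=1-1/[N-k]$. Hence $\psi(b+1)\le\theta\psi(b)$ for all $b<K$, with equality for $b\le q$. The difference $\psi(b)-\psi(b+1)$ equals $(1-\theta)\theta^b$ for $b\le q$, and $(1-\theta)\theta^q\alpha^{b-q}$ for $b\ge q$.

For a set $O$ of size $K$, let
$$f^O(S)=1-\theta^{|S\setminus O|}\,\psi(|S\cap O|).$$
By these facts, all marginal values of $f^O$ are non-negative. An insertion multiplies the marginal value of an element outside $O$ by at most $\theta$, and that of an element of $O$ by $\theta$ or $\alpha$. Thus $f^O\in\mathcal F_\alpha$. Also $f^O(O)=1$ and $f^O(S)\ge1-\theta^{|S|}$, with equality when $|S\cap O|\le q+1$.

Fix an integer $m\ge K$. The objective will be $\min\{f^O,1-\theta^m\}$, which lies in $\mathcal F_\alpha$ by Lemma 4 and has optimum $1-\theta^m$. It agrees with
$$f^0(S)=\min\{1-\theta^{|S|},\,1-\theta^m\}$$
unless $|S|<m$ and $|S\cap O|\ge q+2$. For fixed $S$ and uniformly random $O$, this exception has probability at most $\binom m{q+2}(K/n)^{q+2}$.

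Fix the random bits of the algorithm and run it on $f^0$. With probability $1-o(1)$ over $O$, the objective agrees with $f^0$ on every query and on the output. In that event the run on the objective is identical, and its output has value at most $1-\theta^K$. Averaging over the random bits, some $O$ gives expected ratio at most $(1-\theta^K)/(1-\theta^m)+o(1)$. Since $m$ is arbitrary, the theorem follows. ∎

**Corollary 2** *For every integer $d\ge1$ and every $\varepsilon>0$, there is $K_0$ such that the following holds for all $K\ge K_0$ and all $\alpha>0$. Over $\mathcal F_\alpha$ and matroids of rank $K$, the algorithm of Theorem 3 has expected ratio at least $1-e^{-\gamma}-\varepsilon$, and no algorithm with $O(n^d)$ value queries guarantees expected ratio $1-e^{-\gamma}+\varepsilon$.*

*Proof* The first claim is immediate. For the second, take $q=d$ in Theorem 4. It remains to show that $(1-1/[K-d])^K-e^{-K/[K]}\to0$ as $K\to\infty$, uniformly in $\alpha$.

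Any sequence of pairs $(\alpha,K)$ with $K\to\infty$ has a subsequence along which $K\ln\alpha\to z\in[-\infty,+\infty]$. Along it, both $[K]/K$ and $[K-d]/K$ tend to $\int_0^1e^{zx}\,dx$, read as $0$ for $z=-\infty$ and as $\infty$ for $z=+\infty$. The two terms therefore have the same limit. ∎

## 4 Application examples

We revisit the two models of Wang et al. (2016). In both, the stronger guarantee holds for the unchanged greedy algorithm.

*Example 1* ($\alpha<1$). Consider the probabilistic coverage function
$$f(S)=\frac1n\sum_{i=1}^n\Big(1-\prod_{j\in S}(1-p_{ij})\Big),\qquad p\le p_{ij}\le1,$$
where $0<p<1$. Inserting an element multiplies each summand of a marginal value by at most $1-p$, so $f\in\mathcal F_{1-p}$. Take any matroid of rank $10$. For $p=0.1$, Theorem 1 raises the guarantee (2) from about $0.526$ to $0.769$. For $p=0.2$, it raises it from about $0.556$ to $0.913$.

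*Example 2* ($\alpha>1$). In the weapon–target assignment model, each of $K$ defensive weapons is assigned to at most one incoming target, which is a partition matroid constraint. The objective is the gain in expected value of the surviving assets. Target $i$ destroys its asset with probability $\pi_i<1$, and weapon $j$ intercepts it with probability $p_{ij}$. The calculation of Wang et al. (2016), which applies equally to dependent sets, bounds the elemental curvature by $1+\max_{i,j}\pi_ip_{ij}/(1-\pi_i)$. If $\pi_i\le0.1$ and $p_{ij}\le0.9$, we may take $\alpha=1.1$. The resulting guarantees, to three significant digits, are as follows.

| $K$ | Bound (2) | $1/(1+\alpha^K)$ | $R(\alpha,K)$ |
|---|---|---|---|
| 10 | 0.195 | 0.278 | 0.353 |
| 30 | 0.0103 | 0.0542 | 0.127 |
| 50 | 0.000366 | 0.00845 | 0.0339 |

## 5 Conclusions

For every $\alpha>0$ and $K\ge2$, the worst-case ratio of the greedy algorithm over $\mathcal F_\alpha$ and matroids of rank $K$ is exactly $R(\alpha,K)$. A better greedy guarantee must therefore use more information than $\alpha$ and $K$. For algorithms with polynomially many queries, the threshold is $1-e^{-K/[K]}$, up to an additive error that vanishes as the rank grows, in the sense of Corollary 2. This second result is only asymptotic. The exact trade-off between the ratio and the number of queries at a fixed rank is left open.
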